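\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trn}{^{\top}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Gl}{\mathrm{GL}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
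\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\inner}{int}

\title{Finite-dimensional convex classes of metrics for data-rate optimization: a normal form and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Riemannian metric on the state space of a dynamical system gives an upper bound for its restoration entropy. Kawan, Hafstein and Giesl showed that this bound is geodesically convex on a finite-dimensional class of conformal metrics, and asked for larger classes. For contractible state spaces, we determine all continuous finite-dimensional families of continuous metrics on which the bound is geodesically convex for every discrete-time system. The subgradient algorithm extends to the resulting normal form. For systems with a triangular Jacobian, an explicit sequence of the new classes gives the exact entropy in the limit, whereas conformal metrics can miss it by any amount. We also prove that the approach cannot be made exact in general. In every dimension $n\geq2$, there is a smooth volume-preserving map with zero restoration entropy whose bound stays away from zero along every increasing sequence of finite-dimensional geodesically convex classes of continuous metrics.
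\end{abstract}

\section{Introduction}

If the state of a plant has to be reconstructed at the far end of a digital channel, the capacity of the channel limits the accuracy that can be maintained. Matveev and Pogromsky \cite{MP1,MP2} identified the capacity above which the estimation error can be kept proportional to its initial size. This threshold is the \emph{restoration entropy}. Consider a system $x(t+1)=\phi(x(t))$ on a compact forward-invariant set $K=\overline{\inner K}\subset\R^n$, where $\phi$ is a $C^1$-map with invertible Jacobian. Kawan, Matveev and Pogromsky \cite{KMP} proved that
\begin{equation}\label{eq_inf}
  h_{\res}(\phi,K)=\inf_P\Sigma_\phi(P),\qquad
  \Sigma_\phi(P):=\max_{x\in K}\omega\bigl(P(\phi(x))^{\frac12}\rmD\phi(x)P(x)^{-\frac12}\bigr).
\end{equation}
Here, $\omega(B)$ is the sum of $\log_2\alpha$ over the singular values $\alpha>1$ of $B$, and $P$ runs through the continuous maps from $K$ to the space $\SC_n^+$ of positive definite matrices.

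Kawan, Hafstein and Giesl \cite{KHG} turned \eqref{eq_inf} into an algorithm. They showed that $\Sigma_\phi$ is convex along pointwise geodesics. They deduced that on the conformal metrics $\rme^{r(x)}p$, with $p\in\SC_n^+$ and $r$ a polynomial of bounded degree, it is a geodesically convex function of finitely many parameters \cite[Prop.~4.2]{KHG}. It can therefore be minimized by a subgradient method. The first of their open problems \cite[Sec.~7]{KHG} includes the extension of this approach to larger classes with finitely many parameters.

In this paper, we determine how far the extension can go. The convexity result holds for all classes of the form
\begin{equation}\label{eq_form}
  P(x)=g(x)\trn\rme^{Z(x)}p\,g(x).
\end{equation}
Here $g$ is a fixed frame, $p$ varies in a totally geodesic submanifold of $\SC_n^+$, and $Z$ varies in a finite-dimensional space of symmetric matrix fields which commute with each other and with the matrices $p$. Our main result, Theorem~\ref{thm_main}, says that for contractible $K$ there is nothing else. Suppose that a continuous family of metrics, parameterized by a complete connected Riemannian manifold of finite dimension, makes $\Sigma_\phi$ geodesically convex for every $\phi$. Then it has the form \eqref{eq_form}, up to scalar factors that do not depend on $x$. The proof has two parts. We first show that convexity for all systems forces the family to follow pointwise geodesics. We then attach a finite-dimensional Lie algebra to the family and show that its semisimple part is constant in a suitable frame.

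The new classes solve problems that the conformal ones do not. For maps and flows with a triangular Jacobian, their optimal values converge to $h_{\res}$ as the polynomial degree grows (Theorem~\ref{thm_triangular}). The normal form also yields two impossibility results for $n\geq2$, which need no topological assumption on $K$. First, for each $\beta>0$ there is a finite list of systems with $h_{\res}=0$ such that every finite-dimensional geodesically convex class of continuous metrics gives a bound of at least $\beta$ for one of them (Theorem~\ref{thm_finite}). This holds in discrete and in continuous time. Second, there is one smooth map for which no increasing sequence of such classes is exact in the limit, even if the sequence is designed for this map (Theorem~\ref{thm_single}).

Section~\ref{sec_prelim} collects notation and known facts. Section~\ref{sec_converse} proves a converse to the convexity inequality of \cite{KHG}, and Section~\ref{sec_finite} derives the normal form. Subgradients are computed in Section~\ref{sec_subgrad}. The positive and negative examples are in Section~\ref{sec_examples}, and Section~\ref{sec_future} lists open questions.

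\subsection{Relations to other work}

Louzeiro et al.\ \cite{Lea} added projections, inexact subgradients and complexity bounds to the algorithm of \cite{KHG}, keeping the conformal class. Kawan \cite{Kaw} interpreted the convexity inequality on the infinite-dimensional manifold of metrics with a fixed volume form. Anikushin and Romanov \cite{AR} obtained much sharper numerical bounds by nonlinear programming in general families of metrics. They remark that, to their knowledge, geodesic convexity had been established only for the conformal class, and that it should not be expected in general. Our results say exactly when it holds for all systems. Parker and Goluskin \cite{PG} obtain convergent bounds on sums of Lyapunov exponents by sum-of-squares programming. They optimize auxiliary functions on an extended state space rather than metrics on $K$, so our impossibility results do not concern their method.

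Several of our tools are classical. The linear algebra in Proposition~\ref{prop_converse} is a version of McCarthy's uniqueness theorem for geometric interpolation of Hilbert spaces \cite{McC}. The description of totally geodesic submanifolds of $\SC_n^+$ by Lie triple systems goes back to Cartan and Mostow \cite{Mos}, see also \cite{TL}. The rigidity of representations in Theorem~\ref{thm_structure} is obtained by Weyl's unitary trick \cite{Kna}. The averaging in Theorem~\ref{thm_triangular} is standard in ergodic optimization \cite{Boc}, and bounds on the topological entropy of cascades in terms of diagonal blocks appear in \cite{YL}. Constructing a map by successive perturbations of periodic motions, as in Theorem~\ref{thm_single}, is in the spirit of Anosov and Katok \cite{AK}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and definitions}

Throughout, $n\geq2$ and $K\subset\R^n$ is nonempty and compact with $K=\overline{\inner K}$. We write $\log$ for $\log_2$, and $\ln$ for the natural logarithm and the principal matrix logarithm. The symmetric and the traceless real $n\times n$ matrices form the spaces $\SC_n$ and $\fsl_n$. The spectral norm is $\|B\|$, and the spectral radius is $\rho(B)$. For $p=G\trn G\in\SC_n^+$, the operator norm induced by $p$ is $\|B\|_p=\|GBG^{-1}\|$. The function $\omega$ is continuous on all of $\R^{n\times n}$.

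A \emph{metric} is an element of $C^0(K,\SC_n^+)$, and a \emph{frame} is an element of $C^0(K,\Gl(n,\R))$. Matrix functions are combined pointwise and carry the uniform topology. A function is $C^1$ on $K$ if it has a $C^1$-extension to a neighborhood. Manifolds are finite-dimensional. Geodesics have constant, possibly zero, speed. A function on a Riemannian manifold is \emph{geodesically convex} if it is convex along every geodesic.

\subsection{The space of positive matrices}

With the metric $\langle v,w\rangle_p=\tr(p^{-1}vp^{-1}w)$, the space $\SC_n^+$ is a Hadamard manifold with curvature bounded below \cite{Bha,BH}. The maps $p\mapsto G\trn pG$, $G\in\Gl(n,\R)$, are isometries, and the geodesic from $p$ to $q$ is
\begin{equation}\label{eq_geod}
  p\,\#_\theta\,q=p^{\frac12}\bigl(p^{-\frac12}qp^{-\frac12}\bigr)^\theta p^{\frac12},\qquad\theta\in[0,1].
\end{equation}
We abbreviate $\#:=\#_{1/2}$. For $X,Y\in\SC_n$ near zero,
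\begin{equation}\label{eq_taylor}
  \ln(\rme^X\#\,\rme^Y)=\tfrac12(X+Y)-\tfrac1{48}\bigl([X,[X,Y]]+[Y,[Y,X]]\bigr)+\ldots,
\end{equation}
where dots stand for terms of order greater than three. Indeed, the left-hand side $Z$ satisfies $\rme^Z\rme^{-X}\rme^Z=\rme^Y$. One solves this equation order by order, using the Baker--Campbell--Hausdorff expansion $\ln(\rme^Z\rme^U\rme^Z)=2Z+U-\frac16[Z,[Z,U]]+\frac16[U,[U,Z]]+\ldots$\,.

A linear space $\fm$ of symmetric matrices, or of symmetric matrix functions, is a \emph{Lie triple system} if $[\fm,[\fm,\fm]]\subset\fm$. The complete connected totally geodesic submanifolds of $\SC_n^+$ through $I$ are exactly the sets $\exp\fm$ with $\fm\subset\SC_n$ a Lie triple system. These sets are closed under $\#_\theta$ and under $(p,q)\mapsto pqp$, see \cite{Mos,TL}.

\begin{definition}
A nonempty set $\CC$ of metrics is a \emph{convex class} if $P\,\#_\theta\,Q\in\CC$ for all $P,Q\in\CC$ and $\theta\in[0,1]$. Its \emph{dimension} is the supremum of all $d$ for which there is a continuous injection $[0,1]^d\to\CC$.
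\end{definition}

\subsection{Restoration entropy}

A \emph{discrete-time system on $K$} is a $C^1$-map $\phi:\R^n\to\R^n$ with $\phi(K)\subset K$ and $\rmD\phi$ invertible on $K$. A \emph{continuous-time system on $K$} is a $C^1$-vector field $F$ whose flow $\phi^t$ leaves $K$ forward-invariant. In both cases,
\begin{equation}\label{eq_limit}
  h_{\res}=\lim_{t\to\infty}\frac1t\max_{x\in K}\omega(\rmD\phi^t(x))=\inf_{t>0}\frac1t\max_{x\in K}\omega(\rmD\phi^t(x)),
\end{equation}
see \cite[Thm.~11]{MP2} and \cite{KMP}. If $P=G\trn G$ for a frame $G$, then $P^{1/2}$ may be replaced by $G$ in \eqref{eq_inf}. In continuous time, for $G$ of class $C^1$, we put
\begin{equation}\label{eq_ct}
  \hat\Sigma_F(P):=\frac1{2\ln2}\max_{x\in K}\sum_{i=1}^n\max\bigl\{0,\lambda_i\bigl(C(x)+C(x)\trn\bigr)\bigr\},\qquad C:=(G\,\rmD F+\dot G)G^{-1}.
\end{equation}
The $\lambda_i$ are the eigenvalues, and the dot is the derivative along $F$. Since
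\[
  G\trn(C+C\trn)G=P\,\rmD F+\rmD F\trn P+\dot P,
\]
this is the functional of \cite{KHG} divided by $2\ln2$. By \cite{KMP}, its infimum over all $C^1$-metrics is $h_{\res}$. Finally, \cite[Sec.~3]{KHG} proves that
\begin{equation}\label{eq_convex}
  \Sigma_\phi(P\,\#_\theta\,Q)\leq(1-\theta)\Sigma_\phi(P)+\theta\,\Sigma_\phi(Q)
\end{equation}
for all metrics $P,Q$ and $\theta\in[0,1]$, and the same for $\hat\Sigma_F$ and $C^1$-metrics.

\section{A converse to the convexity property}\label{sec_converse}

One could hope to find new convex problems by joining two metrics in a different way. We show that this is impossible. The first step is to remove the maximum over $K$.

\begin{lemma}\label{lem_test}
Let $x\in K$, $y\in\inner K$ and $A\in\Gl(n,\R)$. There are discrete-time systems $\phi_j$ on $K$ such that $\Sigma_{\phi_j}(P)\to\omega(P(y)^{\frac12}AP(x)^{-\frac12})$ for every metric $P$.
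\end{lemma}

\begin{proof}
For $j\geq2$, let $\eta_j(z):=(1+|z|^2/\delta_j^2)^{-1/(2j)}$, where $\delta_j>0$ is so small that $\eta_j(z)\leq1/j$ for $|z|\geq1/j$. Define $\phi_j(x+z):=y+\eta_j(z)Az$. Then $\phi_j\to y$ uniformly on $K$, so that $\phi_j(K)\subset K$ for large $j$. The derivative
\[
  \rmD\phi_j(x+z)=\eta_j(z)A\Bigl(I-\frac1j\frac{zz\trn}{\delta_j^2+|z|^2}\Bigr)
\]
is invertible. Let $a$ be the claimed limit, and consider the expression maximized in \eqref{eq_inf} at a point $x+z\in K$. At $z=0$, it equals $a$. For $|z|\leq1/j$, it is at most $a+o(1)$, because $\eta_j\leq1$ and $P$ and $\omega$ are continuous. For $|z|\geq1/j$, we have $\|\rmD\phi_j\|\leq\|A\|/j$, so it vanishes once $j$ is large.
\end{proof}

\begin{proposition}\label{prop_converse}
Let $P,Q,R$ be metrics and $\theta\in[0,1]$. The inequality
\[
  \Sigma_\phi(R)\leq(1-\theta)\Sigma_\phi(P)+\theta\,\Sigma_\phi(Q)
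\]
holds for all discrete-time systems $\phi$ on $K$ if and only if $R=c\,(P\,\#_\theta\,Q)$ for a constant $c>0$.
\end{proposition}

\begin{proof}
Sufficiency is \eqref{eq_convex}, since constant factors do not change $\Sigma_\phi$. For necessity, Lemma~\ref{lem_test} transfers the inequality to the functionals $P\mapsto\omega(P(y)^{\frac12}AP(x)^{-\frac12})$. By continuity, it then holds for all $x,y\in K$ and all $A\in\R^{n\times n}$. Take $A=\lambda vw\trn$ with $v,w\neq0$ and $\lambda$ large. This gives
\begin{equation}\label{eq_rankone}
  \kappa(R)\leq\kappa(P)^{1-\theta}\kappa(Q)^\theta,\qquad\kappa(P):=\bigl(v\trn P(y)v\bigr)\bigl(w\trn P(x)^{-1}w\bigr).
\end{equation}
For each $x$, choose $G_x$ with $G_x\trn P(x)G_x=I$ and $G_x\trn Q(x)G_x=\Diag(\mu_1(x),\ldots,\mu_n(x))$. Put $R_x:=G_x\trn R(x)G_x$. With $v=G_ye_i$ and $w=(G_x\trn)^{-1}e_j$, inequality \eqref{eq_rankone} becomes
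\begin{equation}\label{eq_entries}
  (R_y)_{ii}\,(R_x^{-1})_{jj}\leq\mu_i(y)^\theta\mu_j(x)^{-\theta}.
\end{equation}
For $x=y$ and $i=j$, this says $|R_x^{1/2}e_i|\,|R_x^{-1/2}e_i|\leq1$. The two vectors have inner product $1$, so they are parallel, and $e_i$ is an eigenvector of $R_x$. Hence $R_x$ is diagonal. Now \eqref{eq_entries} reads $(R_y)_{ii}\mu_i(y)^{-\theta}\leq(R_x)_{jj}\mu_j(x)^{-\theta}$ for all $x,y,i,j$. All these numbers therefore equal one constant $c$, which is the assertion.
\end{proof}

\section{The finite-dimensional convex problems}\label{sec_finite}

\subsection{Formulation of the optimization problems}

\begin{definition}
A triple $(g,\fa,\fm)$ is \emph{admissible} if $g$ is a frame, $\fm\subset\SC_n$ is a Lie triple system, and $\fa\subset C^0(K,\SC_n)$ is a finite-dimensional linear space with $[\fa,\fa]=[\fa,\fm]=0$ pointwise. We then write $\TC:=\exp\fm$ and
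\[
  P_{Z,p}:=g\trn\rme^Zp\,g,\qquad(Z,p)\in\fa\times\TC.
\]
\end{definition}

We give $\fa$ any inner product and $\fa\times\TC$ the product metric. As a totally geodesic submanifold of $\fa\times\SC_n^+$, this is a Hadamard manifold with curvature bounded below. The class of \cite{KHG} is the case $g=I$, $\fm=\SC_n$, $\fa=\{rI:\deg r\leq d\}$.

\begin{proposition}\label{prop_sufficient}
For an admissible triple, the metrics $P_{Z,p}$ form a convex class, and the function $J(Z,p):=\Sigma_\phi(P_{Z,p})$ is geodesically convex on $\fa\times\TC$ for every discrete-time system. If $g$ and the elements of $\fa$ are $C^1$, the same holds for $\hat J(Z,p):=\hat\Sigma_F(P_{Z,p})$ and every continuous-time system.
\end{proposition}

\begin{proof}
In \eqref{eq_geod}, applied to $\rme^Zp$ and $\rme^{Z'}p'$, the factors $\rme^Z$ and $\rme^{Z'}$ commute with all other factors. Hence
\begin{equation}\label{eq_affine}
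  P_{Z,p}\,\#_\theta\,P_{Z',p'}=P_{(1-\theta)Z+\theta Z',\;p\#_\theta p'}.
\end{equation}
The parameters on the right describe the geodesic from $(Z,p)$ to $(Z',p')$. Now apply \eqref{eq_convex}.
\end{proof}

\subsection{The normal form}

For a convex class $\CC$ with a base point $P_0\in\CC$, define
\begin{equation}\label{eq_V}
\begin{gathered}
  W:=\bigl\{\ln\bigl(P_0^{-\frac12}PP_0^{-\frac12}\bigr):P\in\CC\bigr\},\qquad V:=\operatorname{span}W\subset C^0(K,\SC_n),\\
  L(x):=\{X(x):X\in V\}+\R I\subset\SC_n.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem_triple}
We have $\dim V=\dim\CC$. If this dimension is finite, then $V$ is a Lie triple system.
\end{lemma}

\begin{proof}
After a congruence, we may assume $P_0=I$. Then $X,Y\in W$ implies $sX\in W$ for $s\in[0,1]$, and $\ln(\rme^X\#\,\rme^Y)\in W$. Let $X_1,\ldots,X_d\in W$ be linearly independent. The smooth map
\[
  \R^d\ni t\mapsto\ln\bigl(\rme^{t_1X_1}\#\,(\rme^{t_2X_2}\#\cdots\#\,(\rme^{t_dX_d}\#\,I)\cdots)\bigr)
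\]
sends $[0,1]^d$ into $W$. By \eqref{eq_taylor}, its derivative at zero is the injective map $t\mapsto\sum_i2^{-i}t_iX_i$. So the map is injective on a small cube, and $\dim V\leq\dim\CC$. The reverse inequality follows from invariance of domain, because $\CC$ is homeomorphic to $W\subset V$.

Let $V$ be finite-dimensional, hence closed. For $X,Y\in W$, the smooth map $(s,t)\mapsto\ln(\rme^{sX}\#\,\rme^{tY})$ sends $[0,1]^2$ into $V$. Thus its Taylor coefficients at zero lie in $V$. The coefficient of $s^2t$ in \eqref{eq_taylor} gives $[X,[X,Y]]\in V$. By linearity, this holds for all $X\in W$ and $Y\in V$.

For $X,X'\in W$, apply this with $\ln(\rme^{tX}\#\,\rme^{tX'})$ in place of $X$, divide by $t^2$ and let $t\to0$. We obtain $[X+X',[X+X',Y]]\in V$, and hence
\[
  [X,[X',Y]]+[X',[X,Y]]\in V.
\]
By multilinearity, this holds for all $X,X',Y\in V$. Modulo $V$, the trilinear map $[X,[X',Y]]$ is therefore antisymmetric in its first two and in its last two arguments, and so invariant under cyclic permutations. By the Jacobi identity, it vanishes modulo $V$.
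\end{proof}

In particular, the restriction of a finite-dimensional convex class to a closed ball in $K$ is again a finite-dimensional convex class.

\begin{theorem}\label{thm_structure}
Let $K$ be contractible and let $\CC$ be a convex class of finite dimension. Then there is an admissible triple with $\dim\fa+\dim\fm=\dim\CC$ such that the map $(Z,p)\mapsto P_{Z,p}$ is injective and its image contains $\CC$.
\end{theorem}

\begin{proof}
\emph{Step 1: a reductive Lie algebra.} By Lemma~\ref{lem_triple} and the Jacobi identity, $\fg:=V\oplus[V,V]$ is a finite-dimensional Lie algebra of matrix functions. Its symmetric elements form $V$, and its skew-symmetric elements form $[V,V]$. For the inner product $\int_K\tr(X\trn Y)\,\rmd x$, the adjoint of $\operatorname{ad}X$ is $\operatorname{ad}X\trn$. So the orthogonal complement of an ideal is an ideal, which means that $\fg$ is reductive. Hence $\fg=\fz\oplus\fs$, where $\fz$ is the center and $\fs=[\fg,\fg]$ is semisimple \cite[Ch.~I]{Kna}. Both summands are invariant under transposition, and all skew-symmetric elements lie in $\fs$. It follows that
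\[
  V=\fz\oplus\fp,\qquad\fs=\fp\oplus[V,V],\qquad\text{where }\fp:=V\cap\fs.
\]

\emph{Step 2: $\fs$ is locally constant in a suitable frame.} The real Lie algebra $\fu:=\rmi\fp\oplus[V,V]$ consists of skew-Hermitian matrix functions, so it has an invariant inner product. It is semisimple, since it has the same complexification as $\fs$. By Weyl's theorem \cite[Ch.~IV]{Kna}, the simply connected Lie group $U$ with Lie algebra $\fu$ is compact. Evaluation at $x\in K$ integrates to a unitary representation $\pi_x$ of $U$ with $\pi_x(\exp X)=\rme^{X(x)}$. Since $U$ is the image under $\exp$ of a compact subset of $\fu$, the representation $\pi_x$ depends continuously on $x$, uniformly on $U$. Fix $y\in K$ and put
\[
  \Theta_x:=\operatorname{Re}\int_U\pi_x(h)\pi_y(h)^{-1}\,\rmd h,
\]
where $\rmd h$ is the Haar probability measure. The integral intertwines $\pi_y$ and $\pi_x$. As the elements of $\fs$ are real and lie in the complex span of $\fu$, we obtain
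\[
  X(x)\Theta_x=\Theta_xX(y)\qquad\text{for all }X\in\fs.
\]
Since $\fs$ is invariant under transposition, $\Theta_x\trn\Theta_x$ commutes with all $X(y)$. Moreover, $\Theta_y=I$. For $x$ near $y$, the orthogonal matrix $u_y(x):=\Theta_x(\Theta_x\trn\Theta_x)^{-1/2}$ is thus defined and continuous in $x$. It satisfies $X(x)=u_y(x)X(y)u_y(x)\trn$ for all $X\in\fs$.

\emph{Step 3: a global frame.} Fix $x_0\in K$. Consider the set of all $(x,u)\in K\times\mathrm{O}(n)$ such that $X(x)=uX(x_0)u\trn$ for all $X\in\fs$. By Step 2 and the connectedness of $K$, its projection to $K$ is onto and has local sections. It is therefore a principal bundle, whose group is the centralizer of $\{X(x_0):X\in\fs\}$ in $\mathrm{O}(n)$. A bundle over a compact contractible base is trivial \cite[\S11]{Ste}. So there is a continuous map $u:K\to\mathrm{O}(n)$ with
\begin{equation}\label{eq_constant}
  u(x)\trn X(x)u(x)=X(x_0)\qquad\text{for all }X\in\fs,\ x\in K.
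\end{equation}
In particular, evaluation at any point is injective on $\fs$. Put
\[
  g:=u\trn P_0^{\frac12},\qquad\fa:=u\trn\fz\,u,\qquad\fm:=\{X(x_0):X\in\fp\}.
\]
This triple is admissible, because $\fp$ is a Lie triple system and $\fz$ is central. The map $(Z,Y)\mapsto u(Z+Y)u\trn$ is a linear isomorphism from $\fa\times\fm$ onto $V$, and
\[
  P_0^{\frac12}\exp\bigl(u(Z+Y)u\trn\bigr)P_0^{\frac12}=g\trn\rme^Z\rme^Yg.
\]
This proves all assertions.
\end{proof}

The next statement shows, in particular, that a finite-dimensional convex class containing the class of \cite{KHG} consists of conformal metrics. New classes can only be obtained by giving up some of the constant metrics.

\begin{corollary}\label{cor_conformal}
Let $K$ be contractible, and let $\CC_1\subset\CC_2\subset\ldots$ be finite-dimensional convex classes with base point $P_0\in\CC_1$. Suppose that the space $L(x)$ of $\CC_1$ equals $\SC_n$ for some $x$. Then there is one frame $g$ such that every $P\in\bigcup_j\CC_j$ has the form $\rme^rg\trn p\,g$ with $r\in C^0(K,\R)$ and $p\in\SC_n^+$. If $\CC_1$ contains all constant metrics, this holds with $g=I$.
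\end{corollary}

\begin{proof}
Let $\fg_j$ and $\fs_j$ be the Lie algebras of $\CC_j$. The values at $x$ of the elements of $\fg_j$, together with $I$, span $\SC_n+[\SC_n,\SC_n]=\R^{n\times n}$. So evaluation at $x$ maps $\fs_j$ onto $\fsl_n$. As it is injective and $\fs_1\subset\fs_j$, we have $\fs_j=\fs_1$. We can thus use the same map $u$ in \eqref{eq_constant} for all $j$. The space $\fm$ consists of all traceless symmetric matrices, so the elements of $\fa$ are scalar. If $\CC_1$ contains the constant metrics, take $P_0=I$. Then $\fs_1$ contains, and hence equals, the algebra of constant traceless matrices, and we can take $u=I$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $K$ be contractible, let $M$ be a complete connected Riemannian manifold, and let $\Pi:M\to C^0(K,\SC_n^+)$ be continuous. The following are equivalent:
\begin{enumerate}
\item[(i)] For every discrete-time system $\phi$ on $K$, the function $\Sigma_\phi\circ\Pi$ is geodesically convex.
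\item[(ii)] There are an admissible triple, a function $c:M\to(0,\infty)$, and a map $m\mapsto(Z_m,p_m)$ from $M$ to $\fa\times\TC$ that sends geodesics to geodesics, such that
\[
  \Pi(m)(x)=c(m)\,g(x)\trn\rme^{Z_m(x)}p_m\,g(x)\qquad\text{for all }m\in M,\ x\in K.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop_sufficient} shows that (ii) implies (i). Assume (i) and fix $x_0\in K$. After dividing $\Pi(m)$ by $c(m):=(\det\Pi(m)(x_0))^{1/n}$, all metrics of the family have determinant one at $x_0$. Their $\#_\theta$-means have the same property. Proposition~\ref{prop_converse} then gives
\begin{equation}\label{eq_follow}
  \Pi(\gamma(\theta))=\Pi(\gamma(0))\,\#_\theta\,\Pi(\gamma(1))
\end{equation}
for every geodesic $\gamma:[0,1]\to M$. By the Hopf--Rinow theorem, $\Pi(M)$ is a convex class.

To see that its dimension is finite, fix $m_0\in M$, put $P_0:=\Pi(m_0)$ and define
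\[
  \ell(v):=\ln\bigl(P_0^{-\frac12}\Pi(\exp_{m_0}v)P_0^{-\frac12}\bigr),\qquad v\in T_{m_0}M.
\]
This map is continuous, and $\ell(tv)=t\ell(v)$ for $t\in[0,1]$ by \eqref{eq_follow}. For small $t>0$, the midpoint of $\exp_{m_0}(tv)$ and $\exp_{m_0}(tw)$ is $\exp_{m_0}(tv_t)$, where $v_t\to\frac12(v+w)$ as $t\to0$. By \eqref{eq_follow},
\[
  t\,\ell(v_t)=\ln\bigl(\rme^{t\ell(v)}\#\,\rme^{t\ell(w)}\bigr).
\]
Dividing by $t$ and using \eqref{eq_taylor}, we find $\ell(\frac12(v+w))=\frac12(\ell(v)+\ell(w))$. Hence $\ell$ is linear. Its image is the space $V$ of $\Pi(M)$, so $\dim\Pi(M)\leq\dim M$ by Lemma~\ref{lem_triple}.

Theorem~\ref{thm_structure} now gives $\Pi(m)=P_{Z_m,p_m}$ with uniquely determined parameters. By \eqref{eq_affine}, \eqref{eq_follow} and this uniqueness, the map $m\mapsto(Z_m,p_m)$ sends geodesics to geodesics.
\end{proof}

\begin{remark}\label{rem_general}
Contractibility was used only in the last paragraph. For every $K$, a family satisfying (i) is, up to constant factors, a finite-dimensional convex class.
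\end{remark}

\section{Computation of subgradients}\label{sec_subgrad}

Fix an admissible triple and a point $(Z,p)\in\fa\times\TC$, and let $G:=\rme^{Z/2}p^{1/2}g$. The geodesics through $(Z,p)$ are the curves $(Z+tZ',p^{1/2}\rme^{tY}p^{1/2})$ with $(Z',Y)\in\fa\times\fm$. We use these pairs as coordinates on the tangent space, in which the squared norm is $|Z'|^2+\tr(Y^2)$. Along such a geodesic, the metric is
\[
  G_t\trn G_t,\qquad G_t:=\rme^{tX/2}G,\qquad X:=Z'+Y.
\]
We regard subgradients as linear forms in $(Z',Y)$.

\begin{proposition}\label{prop_subgrad}
Let $x^*\in K$ be a maximizer in \eqref{eq_inf}, respectively \eqref{eq_ct}, for the metric $P_{Z,p}$.
\begin{enumerate}
\item[(i)] In discrete time, let $B:=G(\phi(x^*))\rmD\phi(x^*)G(x^*)^{-1}$. Let the columns of $U_+$ and $U_-$ be corresponding orthonormal left and right singular vectors of $B$ for the singular values greater than one. A subgradient of $J$ at $(Z,p)$ is
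\[
  \frac1{2\ln2}\Bigl[\tr\bigl(U_+\trn X(\phi(x^*))U_+\bigr)-\tr\bigl(U_-\trn X(x^*)U_-\bigr)\Bigr].
\]
\item[(ii)] In continuous time, assume that $g$ and the elements of $\fa$ are $C^1$. Let $C$ be as in \eqref{eq_ct}, and let the columns of $U$ be orthonormal eigenvectors of $C(x^*)+C(x^*)\trn$ for the positive eigenvalues. A subgradient of $\hat J$ at $(Z,p)$ is
\[
  \frac1{2\ln2}\tr\Bigl(U\trn\bigl(\dot X+[X,C]\bigr)(x^*)\,U\Bigr).
\]
\end{enumerate}
If there are no such singular values or eigenvalues, the form is zero.
\end{proposition}

\begin{proof}
Let $f(t)$ be the objective along the geodesic. It is convex by Proposition~\ref{prop_sufficient}. Suppose that $f_0\leq f$ near zero, that $f_0(0)=f(0)$, and that $f_0$ is differentiable at zero. Then $f(t)\geq f(0)+tf_0'(0)$ for all $t\geq0$. It thus suffices to find such a function whose derivative is the stated form.

In case (i), take $f_0(t):=\log|\det(U_+\trn B_tU_-)|$ with $B_t:=\rme^{tX(\phi(x^*))/2}B\,\rme^{-tX(x^*)/2}$. Then $f_0(t)\leq\omega(B_t)\leq f(t)$, with equality at zero. We have $BU_-=U_+\Lambda$ and $U_+\trn B=\Lambda U_-\trn$, where $\Lambda$ is the diagonal matrix of the chosen singular values. Jacobi's formula for the derivative of a determinant then gives the stated form.

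In case (ii), take $f_0(t):=\tr(U\trn C_t(x^*)U)/\ln2$, where $C_t$ is formed from $G_t$ as in \eqref{eq_ct}. Ky Fan's maximum principle gives $f_0\leq f$, with equality at zero. The derivative of $C_t$ at $t=0$ is $\frac12(\dot X+[X,C])$.
\end{proof}

Given the maximizers $x^*$, the algorithm of \cite[Sec.~4.2]{KHG} can now be run on $\fa\times\TC$. Its $k$-th step has length $\theta_k$ and goes in the direction of the negative subgradient, where $\sum\theta_k=\infty$ and $\sum\theta_k^2<\infty$. Since the manifold is complete with curvature bounded below, \cite[Thm.~3.2]{FLP} applies. Either the algorithm stops at a minimizer, or the lower limit of its values is the infimum of the objective.

\section{Examples}\label{sec_examples}

\subsection{Triangular systems}

Fix a frame $g$ and a decomposition $n=n_1+\ldots+n_s$. The class
\[
  \mathrm{B}_d:=\bigl\{g\trn\Diag(\rme^{r_1}p_1,\ldots,\rme^{r_s}p_s)\,g\ :\ p_j\in\SC_{n_j}^+,\ r_j\text{ a polynomial of degree}\leq d\bigr\}
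\]
comes from an admissible triple. We call a discrete-time system \emph{triangular} if $(g\circ\phi)\,\rmD\phi\,g^{-1}$ is block lower triangular on $K$, and its $j$-th diagonal block is $\rme^{f_j(x)}$ times an orthogonal matrix, for a scalar function $f_j$. We call a continuous-time system \emph{triangular} if $g$ is $C^1$ and $(g\,\rmD F+\dot g)g^{-1}$ is block lower triangular on $K$, with $j$-th diagonal block equal to $f_j(x)I$ plus a skew-symmetric matrix. The functions $f_j$ are then continuous.

For blocks of size one, the condition on the diagonal is automatic. Thus all cascades of scalar systems are triangular, with $g=I$. So are all planar flows without equilibria in $K$: let $g^{-1}$ have the columns $(-F_2,F_1)\trn$ and $F$.

\begin{theorem}\label{thm_triangular}
For a triangular system, the infimum of $\Sigma_\phi$, respectively $\hat\Sigma_F$, over $\mathrm{B}_d$ converges to $h_{\res}$ as $d\to\infty$.
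\end{theorem}

\begin{proof}
The infima do not increase with $d$ and are at least $h_{\res}$. Let $\varepsilon>0$. Let $\bar f_j$ be $\frac1T\sum_{t=0}^{T-1}f_j\circ\phi^t$ in discrete time and $\frac1T\int_0^Tf_j\circ\phi^t\,\rmd t$ in continuous time. In both cases, the matrix $(g\circ\phi^T)\,\rmD\phi^Tg^{-1}$ is block triangular, and its $j$-th diagonal block is $\rme^{T\bar f_j}$ times an orthogonal matrix. Weyl's inequality between eigenvalues and singular values gives
\[
  \frac{T}{\ln2}\sum_jn_j\max\{0,\bar f_j\}\leq\omega\bigl((g\circ\phi^T)\,\rmD\phi^Tg^{-1}\bigr)\leq\omega(\rmD\phi^T)+c,
\]
where $c$ depends only on $g$. By \eqref{eq_limit}, we can fix $T$ such that
\begin{equation}\label{eq_average}
  \frac1{\ln2}\max_K\sum_jn_j\max\{0,\bar f_j\}\leq h_{\res}+\varepsilon.
\end{equation}
Consider $P=G\trn G$ with $G=\Diag(\delta\,\rme^{r_1/2}I,\ldots,\delta^s\rme^{r_s/2}I)\,g$ and $\delta>0$. The $(i,j)$-block of $(G\circ\phi)\,\rmD\phi\,G^{-1}$, respectively of $C$, depends on $\delta$ through the factor $\delta^{i-j}$. For fixed $r_1,\ldots,r_s$, the off-diagonal blocks therefore tend to zero uniformly as $\delta\to0$.

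In discrete time, the functions $r_j:=2\sum_{t=0}^{T-1}(1-\frac{t+1}T)f_j\circ\phi^t$ satisfy $f_j+\frac12(r_j\circ\phi-r_j)=\bar f_j$. So the diagonal blocks have the singular values $\rme^{\bar f_j}$. Approximate the $r_j$ uniformly by polynomials and then choose $\delta$ small. By \eqref{eq_average}, we obtain $P\in\bigcup_d\mathrm{B}_d$ with $\Sigma_\phi(P)\leq h_{\res}+2\varepsilon$.

In continuous time, choose polynomials $\tilde f_j$ with $|\tilde f_j-f_j|\leq\varepsilon$ on $K$, and put $r_j:=2\int_0^T(1-\frac tT)\tilde f_j\circ\phi^t\,\rmd t$. These functions are $C^1$ near $K$, and integration by parts gives $|f_j+\frac12\dot r_j-\bar f_j|\leq2\varepsilon$ on $K$. The diagonal blocks of $C+C\trn$ are $(2f_j+\dot r_j)I$. Approximate the $r_j$ by polynomials in the $C^1$-norm and then choose $\delta$ small. This gives $\hat\Sigma_F(P)\leq h_{\res}+(2+2n/\ln2)\varepsilon$.
\end{proof}

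Conformal metrics cannot replace $\mathrm{B}_d$ here. Let $a>1$ and $\phi(x_1,x_2)=(1/x_1,x_2)$ near $K=[1/a,a]\times[0,1]$. This system is triangular, and $h_{\res}=0$ because $\phi^2$ is the identity near $K$. Along the two-cycle through $(a,0)$, the factor $\rme^r$ of a conformal metric cancels. Hence, for all $r$ and $p$,
\[
  2\,\Sigma_\phi(\rme^rp)\geq\log\|\Diag(-a^{-2},1)\|_p+\log\|\Diag(-a^2,1)\|_p\geq2\log a.
\]

\subsection{Finitely many systems that defeat every class}

For the rest of this section, $K_0$ is a closed ball in $\inner K$. We apply Corollary~\ref{cor_conformal} to the restrictions of our classes to $K_0$. If $P=\rme^rg\trn p\,g$, then $\|B\|_{P(y)}=\|g(y)Bg(y)^{-1}\|_p$. Therefore,
\begin{equation}\label{eq_trace}
  n\,\|B\|_{P(y)}\|B'\|_{P(y')}\geq\bigl|\tr(B\Gamma B'\Gamma^{-1})\bigr|,\qquad\Gamma:=g(y)^{-1}g(y').
\end{equation}

Let $\EC\subset\fsl_n$ be the set of real matrices that are diagonalizable over $\mathbb{C}$ with spectrum in $\rmi\mathbb{Q}$. Every nilpotent matrix lies in the closure of $\EC$. Indeed, it is conjugate to a direct sum of companion matrices of monomials $z^k$, and $z^k$ is a limit of real monic polynomials with $k$ distinct roots in $\rmi\mathbb{Q}$.

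For $B\in\EC$, choose $b\in\SC_n^+$ with $bB+B\trn b=0$. A \emph{twist of type $B$ at $y$} is a vector field
\[
  x\mapsto\chi(x)B(x-y),
\]
where $\chi$ is a smooth function of $(x-y)\trn b(x-y)$ which has compact support and equals one near $y$. The support can be placed in any neighborhood of $y$. Since $\chi$ is constant along trajectories, the field is divergence-free and has the flow $\psi^t(x)=y+\rme^{t\chi(x)B}(x-y)$. As $\rme^{tB}$ is bounded, $\sup_x\|\rmD\psi^t(x)\|=O(t)$ for $t\to\infty$.

\begin{theorem}\label{thm_finite}
For every $\beta>0$, there are finitely many smooth divergence-free vector fields, supported in $\inner K$, with the following properties. Their number depends only on $n$.
\begin{enumerate}
\item[(i)] Their flows and time-one maps have zero restoration entropy on $K$.
\item[(ii)] For every finite-dimensional convex class $\CC$, one of these fields $F$, with time-one map $\phi$, satisfies $\Sigma_\phi(P)\geq\beta$ for all $P\in\CC$, and $\hat\Sigma_F(P)\geq\beta$ for all $C^1$-metrics $P\in\CC$.
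\end{enumerate}
\end{theorem}

\begin{proof}
Fix two distinct points $y,y'\in K_0$. We claim that there are $c>0$ and a finite set $\NC$ of nilpotent matrices, both depending only on $n$, with the following property. Let matrices $B_N\in\fsl_n$ with $\|B_N-N\|\leq c$ be given for $N\in\NC$. Then for every finite-dimensional convex class $\CC$, there are $N,N'\in\NC$ with
\begin{equation}\label{eq_claim}
  \max\bigl\{\|B_N\|_{P(y)},\|B_{N'}\|_{P(y')}\bigr\}\geq c\qquad\text{for all }P\in\CC.
\end{equation}
We treat two cases, and then take the union of the two sets and the smaller constant.

Suppose that $L(y)\neq\SC_n$. By Lemma~\ref{lem_triple}, $L(y)$ is a Lie triple system. Apply Lemma~\ref{lem_separate} to $P_0(y)^{1/2}\exp(L(y))P_0(y)^{1/2}$. This gives a traceless $H'\in\SC_n$ of norm one with $\tr(H'\ln P(y))\leq0$ for all $P\in\CC$. The unit sphere of traceless symmetric matrices is compact. So it is covered by finitely many of the open balls of radius $c(H)$ around its points $H$, where $c(H)$ is given by Lemma~\ref{lem_flag}. The associated matrices $N(H)$ and the smallest of these radii give \eqref{eq_claim}.

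Suppose that $L(y)=\SC_n$. By Corollary~\ref{cor_conformal}, inequality \eqref{eq_trace} holds for all $P\in\CC$ with one matrix $\Gamma$. Let $N,N'$ run through a basis of $\fsl_n$ consisting of nilpotent matrices. Conjugation by $\Gamma$ has determinant one on $\fsl_n$, so
\[
  \det\bigl[\tr(B_N\Gamma B_{N'}\Gamma^{-1})\bigr]_{N,N'}=\det\bigl[\tr(B_NB_{N'})\bigr]_{N,N'}.
\]
The trace form is nondegenerate on $\fsl_n$. Hence the right-hand side is bounded away from zero when the $B_N$ are close to the $N$. Some entry on the left is then bounded away from zero by a constant independent of $\Gamma$. With \eqref{eq_trace}, this proves the claim.

The real matrices with norm at most $2^\beta$ and spectrum in $\{\rme^{\rmi t}:|t|\leq1\}$ form a compact set on which $\ln$ is continuous. Let $R$ bound $\|\ln A\|$ on this set, and fix $\lambda>R/c$. Choose $B_N\in\EC$ with $\|B_N-N\|\leq c$ and $\rho(B_N)\leq1/\lambda$. By the choice of $R$,
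\begin{equation}\label{eq_large}
  \|B_N\|_p\geq c\quad\Longrightarrow\quad\|\rme^{\lambda B_N}\|_p>2^\beta.
\end{equation}
For each pair $N,N'\in\NC$, take a twist of type $B_N$ at $y$ and a twist of type $B_{N'}$ at $y'$, with disjoint supports in $\inner K$. Let $F$ be $\lambda$ times their sum. The derivative of the flow grows at most linearly, so (i) follows from \eqref{eq_limit}.

At an equilibrium $z$ of $F$, we have $\Sigma_\phi(P)\geq\log\|\rme^{\rmD F(z)}\|_{P(z)}$. The same bound holds for $\hat\Sigma_F(P)$, because $\dot G(z)=0$ and $\|\rme^C\|\leq\exp(\frac12\max_i\lambda_i(C+C\trn))$. Now \eqref{eq_claim} and \eqref{eq_large} give (ii).
\end{proof}

Consequently, there is no sequence of finite-dimensional convex classes, increasing or not, whose optimal values converge to $h_{\res}$ for all systems on $K$.

\subsection{One system that defeats every increasing sequence}

The sequence $(\mathrm{B}_d)$ in Theorem~\ref{thm_triangular} is adapted to the system through its frame. The next result shows that an adapted sequence need not exist.

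\begin{theorem}\label{thm_single}
There is a volume-preserving $C^\infty$-diffeomorphism $\phi$ of $\R^n$, equal to the identity outside $K_0$, such that $h_{\res}(\phi,K)=0$ and
\[
  \inf_j\ \inf_{P\in\CC_j}\Sigma_\phi(P)>0
\]
for every increasing sequence $\CC_1\subset\CC_2\subset\ldots$ of finite-dimensional convex classes.
\end{theorem}

\begin{proof}
Let $\EC_0$ be a countable dense subset of $\EC$. We call $y$ a \emph{center of type} $B\in\EC_0$ for a map $\phi$ if, for some $q\geq1$ and $\tau>0$ with $\tau\rho(B)\leq1$,
\begin{equation}\label{eq_center}
  \phi^q(y)=y,\qquad\rmD\phi^q(y)=\rme^{\tau B}.
\end{equation}
A center is \emph{regular} if some iterate of $\phi$ is the identity near it.

\emph{Step 1: adding a center.} Let $\phi$ be a smooth volume-preserving diffeomorphism, equal to the identity outside $K_0$, with $\sup\|\rmD\phi^t\|=O(t)$. Let finitely many regular centers be given. Let $U\subset\inner K_0$ be a nonempty open set on which some iterate of $\phi$ is the identity. Remove the orbits of the given centers from $U$, and choose $y\in U$ whose least period $q$ is maximal. Nearby points have least period at least $q$, and hence exactly $q$. So there is an open ball $D\subset U$ around $y$ such that $\phi^q$ is the identity on $D$ and the sets $D,\ldots,\phi^{q-1}(D)$ are disjoint. Let $D^*$ be their union.

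Given $B\in\EC_0$, let $\psi^t$ be the flow of a twist of type $B$ at $y$ with support in $D$. Put $\tilde\phi:=\phi\circ\psi^\tau$, where $\tau=2\pi/l$ for a large integer $l$. The set $D^*$ and its complement are invariant under $\tilde\phi$. We have $\tilde\phi^q=\psi^\tau$ on $D$, and $\tilde\phi=\phi$ near every point outside $D^*$. It follows that $\sup\|\rmD\tilde\phi^t\|=O(t)$, and that the given centers remain regular centers with the same data \eqref{eq_center}. The point $y$ is a center of type $B$, and it is regular because $\rme^{\tau B}$ has finite order. Finally, $\tilde\phi\to\phi$ in $C^\infty$ as $l\to\infty$.

\emph{Step 2: the limit map.} List all triples in $\N\times\EC_0\times\{1,\frac12,\frac13,\ldots\}$, with repetitions allowed, as $(i_k,B_k,\delta_k)_{k\geq2}$ such that $i_k<k$. Start with $\phi_0=\mathrm{id}$ and add a center $y_1$ of any type to obtain $\phi_1$. For $k\geq2$, obtain $\phi_k$ from $\phi_{k-1}$ by adding a center $y_k$ of type $B_k$ within distance $\delta_k$ of $y_{i_k}$. This is possible because $y_{i_k}$ is regular. After constructing $\phi_k$, use the linear growth of its derivative to choose $t_k$ with $\max_K\omega(\rmD\phi_k^{t_k})<t_k/k$. In each step, take $l$ so large that
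\[
  \|\phi_k-\phi_{k-1}\|_{C^k}\leq2^{-k},\qquad\sup\|\rmD\phi_k-I\|<\tfrac12,\qquad\max_K\omega(\rmD\phi_k^{t_j})<t_j/j\quad(1\leq j<k).
\]
The last two conditions can be met because they are $C^1$-open and hold for $\phi_{k-1}$.

The maps $\phi_k$ converge in $C^\infty$ to a map $\phi$ with $\|\rmD\phi-I\|\leq\frac12$. It is a volume-preserving diffeomorphism and equals the identity outside $K_0$, so $\phi(K)=K$. By \eqref{eq_limit}, $h_{\res}(\phi,K)\leq1/j$ for every $j$. The identities \eqref{eq_center} pass to the limit. Thus the set $E:=\{y_k:k\geq1\}$ consists of centers of $\phi$, and for every $B\in\EC_0$ the centers of type $B$ are dense in $E$.

\emph{Step 3: what a minimizing sequence must do.} Suppose that $\Sigma_\phi(P_m)\to0$ for metrics $P_m\in\bigcup_j\CC_j$, $m\geq1$. We claim that
\begin{equation}\label{eq_forced}
  \|B\|_{P_m(y)}\to\rho(B)\qquad\text{for every center $y\in E$ of type }B.
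\end{equation}
The matrices $A_m:=P_m(y)^{1/2}\rme^{\tau B}P_m(y)^{-1/2}$ have determinant one. By the chain rule, $\log\|A_m\|\leq q\,\Sigma_\phi(P_m)$. So the sequence is bounded, and each limit point $A$ is orthogonal, with the same spectrum as $\rme^{\tau B}$. Hence $\|\ln A\|=\tau\rho(B)$. Since $\|\ln A_m\|=\tau\|B\|_{P_m(y)}$, the claim follows.

\emph{Step 4: the contradiction.} Fix $P_0\in\CC_1$. For $x\in K_0$, let $L_\infty(x)$ be the union of the increasing spaces $L(x)$ that \eqref{eq_V} assigns to the classes $\CC_j$.

Suppose first that $L_\infty(x)=\SC_n$ for some $x$. After discarding finitely many classes, we can apply Corollary~\ref{cor_conformal}. So \eqref{eq_trace} holds for all $P_m$ with one frame $g$. Choose $B,B'\in\EC_0$ so close to $e_1e_2\trn$ and $e_2e_1\trn$ that $\tr(BB')>n\rho(B)\rho(B')$. Then choose centers $y,y'\in E$ of these types so close to each other that $\tr(B\Gamma B'\Gamma^{-1})>n\rho(B)\rho(B')$. Now \eqref{eq_trace} contradicts \eqref{eq_forced}.

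Otherwise, choose $y^*\in E$ at which $\dim L_\infty$ attains its maximum over $E$. A basis of $L_\infty(y^*)$ extends to continuous sections of $L_\infty$. These remain independent near $y^*$, and by maximality they span $L_\infty(y)$ for $y\in E$ near $y^*$. So the restriction of $L_\infty$ to $E$ is continuous at $y^*$. Take $0\neq H\in\SC_n$ orthogonal to $L_\infty(y^*)$ for the trace inner product, and let $H_y$ be its orthogonal projection to $L_\infty(y)^\perp$. These matrices are traceless, and $H_y\to H$ as $y\to y^*$ in $E$.

Let $N$ and $c$ be given by Lemma~\ref{lem_flag} for $H$. Choose $B\in\EC_0$ close to the nilpotent matrix $P_0(y^*)^{-1/2}NP_0(y^*)^{1/2}$, and then a center $y\in E$ of type $B$ close to $y^*$. With $\tilde B:=P_0(y)^{1/2}BP_0(y)^{-1/2}$, we can achieve
\[
  \rho(B)<c,\qquad\|\tilde B-N\|\leq c,\qquad\|H_y-H\|\leq c.
\]
We have $P_m(y)=P_0(y)^{1/2}\rme^{X_m}P_0(y)^{1/2}$ with $X_m\in L_\infty(y)$, so $\tr(H_yX_m)=0$. Lemma~\ref{lem_flag} gives
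\[
  \|B\|_{P_m(y)}=\|\tilde B\|_{\exp X_m}\geq c>\rho(B)
\]
for all $m$. This contradicts \eqref{eq_forced}.
\end{proof}

\begin{remark}
Two hypotheses of Theorem~\ref{thm_single} cannot be dropped. The sequence must be increasing, because a single metric is a convex class and \eqref{eq_inf} holds. The metrics must also be continuous. Indeed, piecewise constant metrics, as used for switched systems \cite{AJPR}, are closed under $\#_\theta$ on each finite partition. On nested partitions whose diameters tend to zero, they approximate every continuous metric uniformly.
\end{remark}

\section{Conclusions and future work}\label{sec_future}

On contractible state spaces, the admissible triples describe every continuous finite-dimensional family of metrics that makes the entropy bound geodesically convex for all discrete-time systems. They extend the range of the subgradient algorithm to the exact entropy of triangular systems. By Remark~\ref{rem_general} and Theorem~\ref{thm_finite}, no sequence of such families is exact in the limit for all systems. The following questions remain open.
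\begin{itemize}
\item Theorem~\ref{thm_main} assumes convexity for all discrete-time systems. We do not characterize the families on which the objective is convex for one given system, or for all continuous-time systems, or on which it is only quasiconvex.
\item Theorem~\ref{thm_triangular} gives no rate in $d$, and we have not tested the new classes numerically.
\item The map in Theorem~\ref{thm_single} is very degenerate. We do not know whether a generic map admits an exact increasing sequence of classes, or whether a single flow can defeat all such sequences.
\end{itemize}

\appendix
\section{Two lemmas on positive matrices}

\begin{lemma}\label{lem_separate}
Let $\TC\neq\SC_n^+$ be a complete connected totally geodesic submanifold which is invariant under multiplication by positive scalars. Then there is a traceless $H\in\SC_n\setminus\{0\}$ with $\tr(H\ln p)\leq0$ for all $p\in\TC$.
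\end{lemma}

\begin{proof}
If $I\in\TC$, then $\ln\TC$ is a proper subspace of $\SC_n$ that contains $I$, and we take $H$ orthogonal to it. Otherwise, let $q$ be the point of the closed convex set $\TC$ nearest to $I$. The squared distance from $I$ to $q$ is $\tr((\ln q)^2)$, so invariance under scaling gives $\tr\ln q=0$. For $p\in\TC\setminus\{q\}$, the geodesic triangle with vertices $I,q,p$ has an angle of at least $\pi/2$ at $q$ \cite[Prop.~II.2.4]{BH}. Its angle sum is at most $\pi$, so its angle at $I$ is at most $\pi/2$. This means $\tr(\ln q\,\ln p)\geq0$, and we take $H=-\ln q$.
\end{proof}

\begin{lemma}\label{lem_flag}
Let $H\in\SC_n\setminus\{0\}$ be traceless. There are a nilpotent matrix $N=N(H)$ and $c=c(H)>0$ with the following property. Let $\|B-N\|\leq c$, and let $H'\in\SC_n$ be traceless with $\|H'-H\|\leq c$. Then $\|B\|_{\exp X}\geq c$ for all $X\in\SC_n$ with $\tr(H'X)\leq0$.
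\end{lemma}

\begin{proof}
After an orthogonal change of coordinates, $H=\Diag(h_1,\ldots,h_n)$ with $h_1\geq\ldots\geq h_n$. Define $N$ by $Ne_i=e_{i+1}$ for $i<n$ and $Ne_n=0$. If no $c$ works, there are sequences $B_m\to N$, $H_m\to H$ and $X_m$ with
\[
  \tr H_m=0,\qquad\tr(H_mX_m)\leq0,\qquad\|B_m\|_{\exp X_m}\to0.
\]
Adding a multiple of $I$ to $X_m$ changes none of this, so we may assume $\tr X_m=0$. Since $\|B_m\|\to1$, we have $X_m\neq0$ for large $m$. Write $X_m=u_m\trn\Diag(\xi^m)u_m$ with $u_m$ orthogonal and $\xi_1^m\geq\ldots\geq\xi_n^m$. Along a subsequence, $u_m\to u$ and $\xi^m/|\xi^m|\to\xi$.

For all $i,j$, we have
\[
  \rme^{(\xi_i^m-\xi_j^m)/2}\,(u_mB_mu_m\trn)_{ij}\to0.
\]
The exponential factor is at least one for $i\leq j$, so $uNu\trn$ is strictly lower triangular. The image of its $k$-th power therefore lies in the span of $e_{k+1},\ldots,e_n$, which is the image of $N^k$. Thus $u$ preserves each of these subspaces. Being orthogonal, $u$ is diagonal. Hence $X_m/|\xi^m|\to\Diag(\xi)$, and $\sum_ih_i\xi_i\leq0$.

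On the other hand, the vectors $h$ and $\xi$ are nonzero, have non-increasing entries, and have sum zero. Therefore
\[
  n\sum_ih_i\xi_i=\sum_{i<j}(h_i-h_j)(\xi_i-\xi_j)\geq(h_1-h_n)(\xi_1-\xi_n)>0,
\]
a contradiction.
\end{proof}

\end{document}
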